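\documentclass[12pt,twoside]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\Re{\mathbb{R}}
\def\E{\mathbb{E}}
\def\tp{{\boldsymbol\top}}
\def\ds{\,\mathrm{d}}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}
\def\KL{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\def\TC{\mathcal{I}}
\def\la{\langle}
\def\ra{\rangle}
\def\bA{\boldsymbol{A}} \def\BB{\boldsymbol{B}} \def\DD{\boldsymbol{D}}
\def\GG{\boldsymbol{G}} \def\HH{\boldsymbol{H}} \def\II{\boldsymbol{I}}
\def\KK{\boldsymbol{K}} \def\MM{\boldsymbol{M}} \def\NN{\boldsymbol{N}}
\def\RR{\boldsymbol{R}} \def\bS{\boldsymbol{S}} \def\UU{\boldsymbol{U}}
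\def\VV{\boldsymbol{V}} \def\WW{\boldsymbol{W}} \def\XX{\boldsymbol{X}}
\def\YY{\boldsymbol{Y}} \def\ZZ{\boldsymbol{Z}}
\def\bb{\boldsymbol{b}} \def\cc{\boldsymbol{c}} \def\ee{\boldsymbol{e}}
\def\bg{\boldsymbol{g}} \def\uu{\boldsymbol{u}} \def\vv{\boldsymbol{v}}
\def\ww{\boldsymbol{w}} \def\xx{\boldsymbol{x}} \def\yy{\boldsymbol{y}}
\def\zz{\boldsymbol{z}} \def\bzero{\boldsymbol{0}}
\def\Mu{\boldsymbol{\mu}} \def\bxi{\boldsymbol{\xi}} \def\bzeta{\boldsymbol{\zeta}}
\def\bSigma{\boldsymbol{\Sigma}} \def\bGamma{\boldsymbol{\Gamma}}
\def\bXi{\boldsymbol{\Xi}} \def\bOmega{\boldsymbol{\Omega}} \def\bDelta{\boldsymbol{\Delta}}

\begin{document}

\title{\Large\textbf{Correlation Determines Dependence in the Truncated Multivariate Normal Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a normal random vector, the mutual information and the maximal correlation of a collection of sub-vectors are explicit functions of the correlation matrix. These formulas cease to be exact under truncation. In this paper we prove that they remain correct up to universal factors when each sub-vector is truncated to an arbitrary convex set, provided that they are evaluated at the correlation matrix $\bGamma$ of the truncated vector. The Kullback--Leibler divergence from mutual independence lies between two constant multiples of $-\log\det\bGamma$. The maximal correlation $\rho$ and the first canonical correlation $r$ of two complementary sub-vectors satisfy $r\le\rho\le r+Cr^3$ and $1-\rho\ge c(1-r)$. The constants do not depend on the dimension, the number of sub-vectors, the parameters of the parent distribution, or the truncation sets. As an application, we construct a test of independence that requires no knowledge of the truncation, and we show that it attains the optimal detection rate for untruncated normal data once the sample size exceeds a constant multiple of the dimension.

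\smallskip
\noindent
{\em Running head}: Correlation and dependence under truncation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Truncated multivariate normal distributions describe a normal population that is seen only after selection, and they are standard models in econometrics \cite{Amemiya,Heckman,Horrace}. Selection changes all the moments of the population. It is therefore natural to ask how much of the classical theory of correlation and independence can still be applied to the data that remain.

Let $\WW\in\Re^p$ be partitioned into sub-vectors $\WW_1,\ldots,\WW_m$ of dimensions $p_1,\ldots,p_m$, where $m\ge2$. We call $\WW$ \textit{truncated normal} if its density function is proportional to
\begin{equation}
\label{model}
\exp\big[-\tfrac12(\ww-\Mu)^\tp\bSigma^{-1}(\ww-\Mu)\big]\,\prod_{j=1}^m s_j(\ww_j),
\end{equation}
where $\Mu\in\Re^p$, the matrix $\bSigma$ is positive definite, and each $s_j:\Re^{p_j}\to[0,1]$ is log-concave. The main example is that in which $s_j$ is the indicator function of a convex set. In particular, the distribution $N_p(\Mu,\bSigma,\cc)$, obtained by truncation to the orthant $\{\ww\ge\cc\}$, has the form \eqref{model} for every partition of the coordinates. Probit and logistic selection of each sub-vector are also included.

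Levine, Richards, and Su \cite{LRS}, completing an argument of Horrace \cite{Horrace}, proved that two complementary sub-vectors of $N_p(\Mu,\bSigma,\cc)$ are independent exactly when $\bSigma_{12}=\bzero$, and they derived a likelihood ratio test for the bivariate case with a known truncation point. They also showed that correlation can be misleading for truncated elliptical distributions, and they raised the problem of understanding uncorrelatedness after truncation. We address the quantitative form of this problem for a normal parent: \textit{how dependent are the sub-vectors, given their correlations?}

The matrix $\bSigma$ does not answer this question. Whatever its value, truncation to a small enough cube makes the coordinates almost independent. We work instead with the \textit{block correlation matrix} $\bGamma$ of $\WW$ itself, whose blocks are
\[
\bGamma_{jk}=\Cov(\WW_j)^{-1/2}\,\Cov(\WW_j,\WW_k)\,\Cov(\WW_k)^{-1/2}.
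\]
If every $p_j=1$ then $\bGamma$ is the ordinary correlation matrix. If $m=2$ then $\det\bGamma=\prod_i(1-r_i^2)$, where $r_1\ge r_2\ge\cdots$ are the canonical correlations.

Let $P$ be the distribution of $\WW$, let $Q$ be the product of the distributions of the $\WW_j$, and let $\KL$ denote Kullback--Leibler divergence. The \textit{mutual information}, or total correlation, of the sub-vectors is $\TC(\WW)=\KL(P\|Q)$. In the absence of truncation, $\TC(\WW)=-\frac12\log\det\bGamma$; for $m=2$ this is the formula of Gelfand and Yaglom \cite{GY}. Our main result is that there are universal constants $c,C>0$ such that every truncated normal vector satisfies
\begin{equation}
\label{main1}
c\,\log\frac1{\det\bGamma}\ \le\ \TC(\WW)\ \le\ C\,\log\frac1{\det\bGamma}.
\end{equation}
There is no additive error, no restriction on the condition number of $\bGamma$, and no lower bound on the probability of surviving the truncation. After some preparation in Section \ref{sec:corr}, we prove the left-hand inequality in Section \ref{sec:lower}, for all log-concave distributions, and the right-hand inequality in Section \ref{sec:upper}.

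In Section \ref{sec:max} we turn to nonlinear correlation. For $m=2$, let $\rho$ be the supremum of the correlation between a function of $\WW_1$ and a function of $\WW_2$. The theorem of Gebelein \cite{Gebelein} and Lancaster \cite{Lancaster} gives $\rho=r_1$ for normal vectors. We show that, after truncation,
\begin{equation}
\label{main2}
r_1\le\rho\le r_1+Cr_1^3,\qquad 1-\rho\ge c\,(1-r_1),
\end{equation}
that the exponent $3$ is optimal, and that there are analogous results for all $m$. In Section \ref{sec:test} we use \eqref{main1} to determine the minimax rate for testing independence when $\Mu$, $\bSigma$, and the functions $s_j$ are all unknown.

The proofs rely on the recent solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{BK,BKL}. This cannot be avoided, because \eqref{main2} implies that conjecture; see Remark \ref{rem:sharp}. On the other hand, log-concavity alone gives no upper bounds of this kind. A standard normal vector truncated to a centered ball is log-concave and has $\bGamma=\II$, but its coordinates are dependent.

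\section{Correlation properties of truncated normal distributions}
\label{sec:corr}

Throughout, $c,c',C,C'$ denote positive universal constants whose values may change from line to line. We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt, and trace norms, and $\la\bA,\BB\ra=\tr(\bA^\tp\BB)$. Inequalities between symmetric matrices refer to the positive semidefinite order. For a $p\times p$ matrix $\HH$, we denote by $\HH^\circ$ the result of replacing its $m$ diagonal blocks by zero. For $J\subset\{1,\ldots,m\}$, we denote by $\HH_{J,J^c}$ the submatrix with row blocks in $J$ and column blocks outside $J$. Averaging over all subsets shows that
\begin{equation}
\label{cut}
\|\HH_{J,J^c}\|_2^2\ge\tfrac14\|\HH^\circ\|_2^2\quad\text{for some }J.
\end{equation}
The mutual information of two random vectors is written $I(\XX;\YY)$. A random vector is \textit{isotropic} if it has mean $\bzero$ and covariance matrix $\II$.

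Log-concavity is preserved by products, linear images, and independent sums. We will use three further results.
\begin{enumerate}
\item[(F1)] \textit{The KLS inequality} \cite[Theorem 1.1]{BKL}; see also \cite{BK}. There is a universal $\kappa\ge1$ such that, if $\XX$ is log-concave and $\Cov(\XX)\le\lambda\II$, then $\Var\, h(\XX)\le\kappa\lambda\,\E|\nabla h(\XX)|^2$ for all locally Lipschitz, square-integrable $h$.
\item[(F2)] \textit{The slicing theorem} \cite{KL}. An isotropic log-concave density function on $\Re^k$ is bounded above by $e^{Ck}$.
\item[(F3)] \textit{The Brascamp--Lieb inequality} \cite{BL}. If $\HH$ is positive definite and the density of $\XX$ is $\exp(-\frac12\xx^\tp\HH\xx)$ times a log-concave function, then $\Cov(\XX)\le\HH^{-1}$.
\end{enumerate}
Suppose that $\HH=t\II$ in (F3), and let $\nu$ be the distribution of $\XX$. Applying (F3) to the exponential tilts of $\nu$ gives $\log\E\exp[\uu^\tp(\XX-\E\XX)]\le|\uu|^2/(2t)$. By the variational formula for relative entropy, every distribution $\pi$ with $\KL(\pi\|\nu)<\infty$ then satisfies
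\begin{equation}
\label{meanshift}
\Big|\int\xx\ds\pi-\int\xx\ds\nu\Big|^2\le\frac2t\,\KL(\pi\|\nu).
\end{equation}

The family \eqref{model}, the eigenvalues of $\bGamma$, and our measures of dependence are unchanged by invertible affine transformations of the individual sub-vectors. In Sections \ref{sec:lower}--\ref{sec:max} we therefore assume that \textit{each $\WW_j$ is isotropic}. Then
\[
\Cov(\WW)=\bGamma=\II+\RR,\qquad \RR=\bGamma^\circ .
\]
Let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $\bGamma$. Their sum is $p$, so
\begin{equation}
\label{logdet}
-\log\det\bGamma=\sum_{i=1}^p(\lambda_i-1-\log\lambda_i).
\end{equation}
We call $\KK=\bSigma^{-1}$ the \textit{precision parameter}, and we write the density \eqref{model} as a multiple of $\exp(-\frac12\ww^\tp\KK\ww+\bb^\tp\ww)\,s(\ww)$, where $s(\ww)=\prod_js_j(\ww_j)$. With the above normalization, (F3) gives
\begin{equation}
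\label{KGamma}
\KK\le\bGamma^{-1}.
\end{equation}

We begin with the qualitative form of our results. It is an instance of the familiar expression for the symmetrized divergence in an exponential family.

\begin{proposition}
\label{prop:jeffreys}
Every truncated normal vector $\WW$, normalized or not, satisfies
\begin{equation}
\label{jeffreys}
\KL(P\|Q)+\KL(Q\|P)=-\tfrac12\la\KK^\circ,\Cov(\WW)\ra .
\end{equation}
Consequently, the sub-vectors are pairwise uncorrelated if and only if they are mutually independent, and this holds if and only if $\bSigma$ is block diagonal.
\end{proposition}

\begin{proof}
The factors $s_j$ cancel in the ratio of the two densities. Hence, on $\{s>0\}$,
\[
\log\frac{\mathrm{d}P}{\mathrm{d}Q}(\ww)=-\tfrac12\ww^\tp\KK^\circ\ww-\sum_{j=1}^m u_j(\ww_j),
\]
where $u_j$ is the logarithm of the Laplace transform of a measure with Gaussian tails, evaluated at a linear function of $\ww_j$. Thus $u_j$ is smooth and has at most quadratic growth. It has the same expectation under $P$ and $Q$, and \eqref{jeffreys} follows by subtracting the two expectations of the last display.

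If the sub-vectors are uncorrelated then \eqref{jeffreys} gives $P=Q$. If $P=Q$ then taking mixed second derivatives in the interior of $\{s>0\}$ gives $\KK^\circ=\bzero$. If $\KK^\circ=\bzero$ then the density factorizes, so the sub-vectors are independent and hence uncorrelated.
\end{proof}

We will apply \eqref{jeffreys} also to conditional distributions. For $\MM\ge\bzero$, a \textit{Gaussian observation of $\WW$ with precision $\MM$} is a vector $\ZZ=\MM^{1/2}\WW+\NN$, where $\NN$ is standard normal and independent of $\WW$. The conditional density of $\WW$ given $\ZZ$ is proportional to
\begin{equation}
\label{posterior}
\exp\big[-\tfrac12\ww^\tp(\KK+\MM)\ww+(\bb+\MM^{1/2}\ZZ)^\tp\ww\big]\,s(\ww).
\end{equation}
This is again truncated normal, and if $\KK+\MM$ is block diagonal then the sub-vectors are conditionally independent. The device is the Hubbard--Stratonovich transformation, as used for instance in \cite{BB}, and it also underlies Eldan's stochastic localization \cite{Eldan}.

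It is known that a Poincar\'e inequality limits what can be learned from a Gaussian observation of low precision \cite{KO,LZ}. We need a second-order version of this fact, which says that only the linear part of a function is learned.

\begin{lemma}
\label{lem:weak}
Let $\XX$ be log-concave with $\Cov(\XX)\le2\II$, and let $\ZZ$ be a Gaussian observation of $\XX$ with precision $\MM\le\delta\II$. If $h=h(\XX)$ is square-integrable and $\vv=\Cov(\XX,h)$, then
\[
\big|\Var\,\E[h|\ZZ]-\vv^\tp\MM\vv\big|\le8\kappa^2\delta^2\,\Var\, h .
\]
\end{lemma}

\begin{proof}
Put $\GG=\Cov(\XX)$, and note that $|\vv|^2\le2\,\Var\, h$. The variance of $\E[h|\ZZ]$ is at least that of the best linear predictor, which is
\[
\vv^\tp\MM^{1/2}(\II+\MM^{1/2}\GG\MM^{1/2})^{-1}\MM^{1/2}\vv
\ge\vv^\tp\MM\vv-\vv^\tp\MM\GG\MM\vv\ge\vv^\tp\MM\vv-4\delta^2\Var\, h .
\]

For the opposite bound, let $\phi$ be bounded with $\Var\,\phi(\ZZ)\le1$. Define $\psi(\xx)$, $\bg(\xx)$, and $\HH(\xx)$ to be the expectations of $\phi(\MM^{1/2}\xx+\NN)$ multiplied by $1$, $\NN$, and $\NN\NN^\tp-\II$, respectively. Then $\nabla\psi=\MM^{1/2}\bg$ and $\nabla^2\psi=\MM^{1/2}\HH\MM^{1/2}$. Bessel's inequality for the Hermite polynomials gives $|\bg(\XX)|^2+\frac12\|\HH(\XX)\|_2^2\le\Var(\phi(\ZZ)|\XX)$. Hence $\uu=\E\,\bg(\XX)$ satisfies
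\begin{equation}
\label{bessel}
|\uu|^2+\tfrac12\E\|\HH(\XX)\|_2^2\le1 .
\end{equation}
The gradient of $\omega(\xx)=\psi(\xx)-\uu^\tp\MM^{1/2}\xx$ has mean zero. Applying (F1) to $\omega$, and then to its partial derivatives, we obtain $\Var\,\omega(\XX)\le4\kappa^2\delta^2\,\E\|\HH(\XX)\|_2^2$. By \eqref{bessel} and the Cauchy--Schwarz inequality,
\[
\Cov(h,\phi(\ZZ))=\uu^\tp\MM^{1/2}\vv+\Cov(h,\omega(\XX))\le\big(\vv^\tp\MM\vv+8\kappa^2\delta^2\Var\, h\big)^{1/2}.
\]
The supremum of the left-hand side over $\phi$ is $(\Var\,\E[h|\ZZ])^{1/2}$.
\end{proof}

\section{Mutual information: the log-concave case}
\label{sec:lower}

In this section we show that correlation forces dependence of at least the Gaussian order of magnitude. Only log-concavity is needed.

\begin{theorem}
\label{thm:lower}
If $\WW$ has a log-concave density then, for every partition into sub-vectors, $\TC(\WW)\ge-c\log\det\bGamma$.
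\end{theorem}

We remark that (F2), with the maximum entropy property of the normal distribution, gives $|\TC(\WW)+\frac12\log\det\bGamma|\le Cp$ at once. That estimate determines the order of $\TC(\WW)$ only when $-\log\det\bGamma$ exceeds a large multiple of $p$. To remove the additive term, we first treat two vectors whose joint distribution is arbitrary.

\begin{lemma}
\label{lem:two}
There is a universal $C_1\ge1$ such that $\|\Cov(\XX,\YY)\|_2^2\le C_1I(\XX;\YY)$ whenever each of $\XX$ and $\YY$ is isotropic and log-concave.
\end{lemma}

\begin{proof}
Assume that $I=I(\XX;\YY)$ is finite, and fix $\eta>0$ with $\eta+8\kappa^2\eta^2=\frac12$. Define a Markov chain starting from $\XX_0=\XX$ as follows. Make a Gaussian observation $\ZZ_j$ of $\XX_j$ with precision $\eta\II$, and then draw $\XX_{j+1}$ afresh from the conditional distribution of $\XX_j$ given $\ZZ_j$. Every $\XX_j$ is distributed as $\XX$. The transition operator is the composition of $h\mapsto\E[h(\XX_j)|\ZZ_j]$ with its adjoint, so by Lemma \ref{lem:weak} its $L^2$ norm on functions of mean zero is at most $\frac12$. Define $\YY_0=\YY,\YY_1,\ldots$ in the same way, using independent randomness, and put $\RR_{j,k}=\E[\XX_j\YY_k^\tp]$.

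Given $\YY$, the two chains are independent. Therefore
\[
\RR_{j,k}-\RR_{j+1,k}=\E[\ee_j\yy_k^\tp],\qquad \ee_j=\E[\XX_j-\XX_{j+1}|\YY],\quad \yy_k=\E[\YY_k|\YY].
\]
We have $\E\yy_k=\bzero$ and $\Cov(\yy_k)\le4^{-k}\II$, so $\|\E[\ee_j\yy_k^\tp]\|_2^2\le4^{-k}\,\E|\ee_j|^2$. Moreover, $\ee_j$ is the conditional expectation, given $\YY$, of $\E[\XX_j|\ZZ_j,\YY]-\E[\XX_j|\ZZ_j]$. The conditional distribution of $\XX_j$ given $\ZZ_j$ satisfies \eqref{meanshift} with $t=\eta$. Hence, by the chain rule and the data processing inequality,
\[
\E|\ee_j|^2\le\frac2\eta\,I(\XX_j;\YY|\ZZ_j)\le\frac2\eta\,I\big((\XX_j,\ZZ_j);\YY\big)\le\frac{2I}\eta .
\]
Thus $\|\RR_{j,k}-\RR_{j+1,k}\|_2\le2^{-k}(2I/\eta)^{1/2}$ and, by symmetry, $\|\RR_{j,k}-\RR_{j,k+1}\|_2\le2^{-j}(2I/\eta)^{1/2}$. Since $\RR_{j,j}\to\bzero$, summation along the path $(0,0),(1,0),(1,1),(2,1),\ldots$ gives $\|\RR_{0,0}\|_2\le3(2I/\eta)^{1/2}$.
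\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\TC=\TC(\WW)$ and $\ell=2C_1$. We treat the large, moderate, and small eigenvalues of $\bGamma$ in turn.

Suppose that $\lambda_1,\ldots,\lambda_k$ are the eigenvalues that exceed $\ell$, with orthonormal eigenvectors $\vv_1,\ldots,\vv_k$, and let $t=\lambda_1+\cdots+\lambda_k$. Let $\UU$ have components $U_i=(\lambda_i^{-1/2}\vv_i^\tp\WW+N_i)/\sqrt2$, $i\le k$, where the $N_i$ are independent standard normal variables. Then $\UU$ is isotropic and log-concave, $I(\WW;\UU)\le\frac k2\log2$, and $\|\Cov(\WW,\UU)\|_2^2=t/2$. On writing each term as a difference of entropies, we see that $\TC-\sum_jI(\WW_j;\UU)+I(\WW;\UU)$ is the conditional total correlation of the sub-vectors given $\UU$, and so is nonnegative. By Lemma \ref{lem:two} and the bound $k\le t/\ell$,
\begin{equation}
\label{large}
\TC\ge\frac1{C_1}\sum_{j=1}^m\|\Cov(\WW_j,\UU)\|_2^2-\frac k2=\frac t{2C_1}-\frac k2\ge\frac t{4C_1}.
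\end{equation}

Next, let $\HH$ be obtained from $\bGamma$ by replacing $\lambda_1,\ldots,\lambda_k$ by $\ell$. The diagonal blocks of $\II-\HH$ are those of $\bGamma-\HH$. They lie between $\bzero$ and $\II$, and their traces add up to at most $t$. Hence $\|\HH-\II\|_2^2\le\|\HH^\circ\|_2^2+t$. Choose $J$ as in \eqref{cut}. Let $E$ be the space of vectors that are supported on the blocks in $J$ and are orthogonal to $\vv_1,\ldots,\vv_k$, and define $E'$ similarly using $J^c$. Let $\XX$ and $\YY$ be the orthogonal projections of $\WW$ onto $E$ and $E'$.

Since $\bGamma$ and $\HH$ agree on $E\oplus E'$, the covariance matrices of $\XX$ and $\YY$ are at most $\ell\II$. Also, $\Cov(\XX,\YY)$ is the compression of $\HH_{J,J^c}$, a matrix of norm at most $\ell$, to two subspaces of codimension at most $k$. Applying Lemma \ref{lem:two} to the isotropic versions of $\XX$ and $\YY$, we obtain
\[
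\tfrac14\|\HH^\circ\|_2^2-2k\ell^2\le\|\Cov(\XX,\YY)\|_2^2\le C_1\ell^2I(\XX;\YY)\le C_1\ell^2\,\TC ;
\]
the last step holds because $\XX$ and $\YY$ are independent under $Q$. In view of \eqref{large},
\begin{equation}
\label{moderate}
\sum_{\lambda_i\le\ell}(\lambda_i-1)^2\le\|\HH-\II\|_2^2\le C\,\TC .
\end{equation}

Finally, let $k'$ be the number of eigenvalues less than $\frac12$, so that $k'\le C\TC$ by \eqref{moderate}. Project $\WW$ onto the span of the corresponding eigenvectors. Under $Q$ the projection is isotropic and log-concave, so its density is at most $e^{Ck'}$ by (F2). Under $P$ its entropy is at most $\frac12\sum_{\lambda_i<1/2}\log(2\pi e\lambda_i)$. The data processing inequality gives
\begin{equation}
\label{small}
\frac12\sum_{\lambda_i<1/2}\log\frac1{\lambda_i}\le\TC+Ck'\le C'\,\TC .
\end{equation}
The function $\lambda-1-\log\lambda$ is at most $\lambda$ on $(\ell,\infty)$, at most $C(\lambda-1)^2$ on $[\frac12,\ell]$, and at most $-\log\lambda$ on $(0,\frac12)$. The theorem now follows from \eqref{logdet} and \eqref{large}--\eqref{small}.
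\end{proof}

\section{Mutual information: the truncated normal case}
\label{sec:upper}

We now show that a truncated normal vector has no more dependence than its correlations indicate. Together with Theorem \ref{thm:lower}, this proves \eqref{main1}.

\begin{theorem}
\label{thm:upper}
If $\WW$ is truncated normal then $\TC(\WW)\le-C\log\det\bGamma$.
\end{theorem}

Earlier upper bounds are expressed through derivatives of the logarithm of the density. Aras, Lee, Pananjady, and Courtade \cite{Aras} bounded the mutual information for a log-concave prior in terms of Fisher information. For scalar blocks, Arnese and Lacker \cite[Corollary 2.3]{AL} obtained $\TC(\WW)\le\frac p2\log(b/a)$ for smooth densities $e^{-V}$ such that $\nabla^2V\ge a\II$ and $\partial_{ii}V\le b$.

Proposition \ref{prop:jeffreys} gives $\TC(\WW)\le-\frac12\la\KK^\circ,\RR\ra$. This bound has two defects. It contains the unknown matrix $\KK$, and it can be as large as the reciprocal of the least eigenvalue of $\bGamma$, where a logarithm is required. We remove the second defect by lowering the large eigenvalues of $\KK$ while holding the mean fixed. To remove the first, we gain a negative quadratic term from the following lemma.

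\begin{lemma}
\label{lem:coupling}
Let $\nu$ and $\nu'$ be isotropic log-concave distributions on $\Re^k$ and $\Re^{k'}$, and let $\bA$ be a $k\times k'$ matrix with $\|\bA\|\le1$. There is a pair $(\XX,\YY)$ with marginal distributions $\nu$ and $\nu'$ such that
\[
\E[\XX^\tp\bA\YY]-I(\XX;\YY)\ge c\,\|\bA\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\XX^*\sim\nu$ and $\ZZ_t=t\XX^*+\BB_t$, where $\BB_t$ is an independent standard Brownian motion. Put $\bXi_t=\Cov(\XX^*|\ZZ_t)$ and $\VV_t=\Cov(\E[\XX^*|\ZZ_t])=\II-\E\,\bXi_t$. The Jacobian matrix of the map $\zz\mapsto\E[\XX^*|\ZZ_t=\zz]$ is $\Cov(\XX^*|\ZZ_t=\zz)$, which is at most $t^{-1}\II$ by (F3). By the basic identity of stochastic localization \cite{Eldan}, the martingale $\E[\XX^*|\ZZ_t]$ is the It\^o integral of $\bXi_t$ with respect to a Brownian motion, so $\VV_T=\int_0^T\E\,\bXi_t^2\ds t$. Lemma \ref{lem:weak}, applied to linear functions, gives $\VV_t\le(t+Ct^2)\II$. Therefore, for $T\le1$,
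\begin{equation}
\label{fluct}
\int_0^T\E(\bXi_t-\II)^2\ds t=\VV_T-T\II+2\int_0^T\VV_t\ds t\le CT^2\II .
\end{equation}

Let $\tau\in(0,\frac12)$ be a small universal constant. Let $\theta$ be uniform on $[\tau,2\tau]$ and let $\bxi$ and $\NN$ be standard normal, with $\XX^*,\theta,\bxi,\NN$ independent. Put
\[
\ZZ=\theta\XX^*+\tau^{1/2}\bxi+(\theta-\tau)^{1/2}\NN ,
\]
and draw $\XX$ afresh from the conditional distribution of $\XX^*$ given $(\theta,\ZZ)$. Then $\XX\sim\nu$. The function $\E[\XX|\bxi]$ of $\bxi$ has mean zero, and its Jacobian matrix is $\tau^{1/2}\HH$, where
\[
\HH=\E\big[\Cov(\XX^*|\theta,\ZZ)\,\big|\,\bxi\big]
\]
is symmetric and bounded. By Jensen's inequality and \eqref{fluct}, $\E(\HH-\II)^2\le C\tau\II$. We choose $\tau$ so that the last matrix is at most $\frac1{25}\II$.

Construct $\YY\sim\nu'$ and $\HH'$ in the same way from a standard normal vector $\bxi'$. We take $(\bxi,\bxi')$ to be jointly normal with cross-covariance matrix $\sigma\bA$, where $\sigma=\tau/4$, and all the other ingredients to be independent. By the data processing inequality,
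\[
I(\XX;\YY)\le I(\bxi;\bxi')=-\tfrac12\log\det(\II-\sigma^2\bA\bA^\tp)\le\sigma^2\|\bA\|_2^2 .
\]
Let $\E_u$ denote expectation when the cross-covariance matrix of $(\bxi,\bxi')$ is $u\sigma\bA$. The Gaussian interpolation formula for covariances, applied to $\E[\XX|\bxi]$ and $\E[\YY|\bxi']$, gives
\[
\E[\XX^\tp\bA\YY]=\tau\sigma\int_0^1\E_u\la\HH\bA,\bA\HH'\ra\ds u .
\]
The marginal distributions of $\HH$ and $\HH'$ do not depend on $u$, and both $\E\|(\HH-\II)\bA\|_2^2$ and $\E\|\bA(\HH'-\II)\|_2^2$ are at most $\frac1{25}\|\bA\|_2^2$. By the Cauchy--Schwarz inequality, the integrand is at least $(1-\frac25-\frac1{25})\|\bA\|_2^2\ge\frac12\|\bA\|_2^2$. The lemma follows with $c=\frac12\tau\sigma-\sigma^2=\tau^2/16$.
\end{proof}

In the next proof we compare $P$ with a product distribution that is chosen by convex optimization. This step is suggested by the maximum entropy method of Barvinok and Hartigan \cite{BH} for estimating volumes of polyhedra.

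\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textit{Step 1: A family of centered distributions.} For positive definite $\HH$, put
\[
\Phi(\HH)=\min_{\uu\in\Re^p}\ \log\int\exp\big(-\tfrac12\ww^\tp\HH\ww+\uu^\tp\ww\big)\,s(\ww)\ds\ww .
\]
The origin is the mean of $\WW$, so it is an interior point of the convex set $\{s>0\}$. Hence the minimum is attained at a unique $\uu$, which is a smooth function of $\HH$ by the implicit function theorem. Let $P_{\HH}$ be the truncated normal distribution obtained by normalizing the integrand at this $\uu$. Then $P_{\HH}$ has mean zero, $P_{\KK}=P$, and
\begin{equation}
\label{gradient}
\nabla\Phi(\HH)=-\tfrac12\Cov(P_{\HH}).
\end{equation}
For any distribution $\pi$ with mean zero and finite second moments, comparison of the densities gives
\begin{equation}
\label{change}
\KL(\pi\|P_{\HH})=\KL(\pi\|P_{\HH'})+\tfrac12\la\HH-\HH',\Cov(\pi)\ra+\Phi(\HH)-\Phi(\HH').
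\end{equation}

\textit{Step 2: A product approximation.} Fix $\varepsilon>0$, and minimize $\Phi(\DD)+\frac12\tr\DD$ over block diagonal matrices $\DD\ge\varepsilon\II$. To see that the minimum is attained, take $\HH=\DD$ and $\HH'=\II$ in \eqref{change}, with $\pi$ uniform on a small ball about the origin; this shows that $\Phi(\DD)+\frac14\tr\DD$ is bounded below. Let $\DD$ be a minimizer. Under $P_{\DD}$ the sub-vectors are independent, so $\GG=\Cov(P_{\DD})$ is block diagonal. By \eqref{gradient}, $\la\II-\GG,\DD'-\DD\ra\ge0$ for every admissible $\DD'$. Taking first $\DD'\ge\DD$, and then $\DD'=\varepsilon\II$, we find that
\begin{equation}
\label{kkt}
\GG\le\II,\qquad\la\DD,\II-\GG\ra\le\varepsilon p .
\end{equation}
Among all product distributions, $Q$ minimizes $\KL(P\|\cdot)$. Hence \eqref{change} gives
\begin{equation}
\label{step2}
\TC(\WW)\le\KL(P\|P_{\DD})=\Phi(\DD)-\Phi(\KK)+\tfrac12\tr\DD-\tfrac12\la\KK,\bGamma\ra .
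\end{equation}

\textit{Step 3: Lowering the large eigenvalues of $\KK$.} Let $\KK_0$ be obtained from $\KK$ by replacing each eigenvalue that exceeds $2$ by $2$, and let $\KK_t=\KK_0+t(\KK-\KK_0)$. By \eqref{gradient} and (F3),
\begin{equation}
\label{step3}
\begin{aligned}
\Phi(\KK_0)-\Phi(\KK)&=\frac12\int_0^1\la\KK-\KK_0,\Cov(P_{\KK_t})\ra\ds t
\le\frac12\int_0^1\la\KK-\KK_0,\KK_t^{-1}\ra\ds t\\
&=\frac12\log\frac{\det\KK}{\det\KK_0}\le L,\qquad\text{where}\quad L=\frac12\sum_{\lambda_i<1/2}\log\frac1{2\lambda_i}.
\end{aligned}
\end{equation}
The last inequality holds because, by \eqref{KGamma}, each ordered eigenvalue of $\KK$ is at most the corresponding eigenvalue of $\bGamma^{-1}$.

\textit{Step 4: The quadratic gain.} Let $\HH=\GG^{1/2}\KK_0\GG^{1/2}$. By \eqref{kkt} we have $\bzero\le\HH\le2\II$, so $\|\HH-\II\|\le1$. Choose $J$ as in \eqref{cut}, and put $\bA=-\HH_{J,J^c}$; then $\|\bA\|\le1$. The image of $P_{\DD}$ under $\GG^{-1/2}$ is the product of two isotropic log-concave distributions, one on the blocks in $J$ and one on those in $J^c$. Couple these by Lemma \ref{lem:coupling}, and let $\pi$ be the image of the coupling under $\GG^{1/2}$. Then $\pi$ has mean zero, $\KL(\pi\|P_{\DD})=I(\XX;\YY)$, and
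\[
\tfrac12\la\KK_0-\DD,\Cov(\pi)\ra=\tfrac12\la\KK_0-\DD,\GG\ra-\E[\XX^\tp\bA\YY].
\]
Since $\KL(\pi\|P_{\KK_0})\ge0$, it follows from \eqref{change} that
\begin{equation}
\label{step4}
\Phi(\DD)-\Phi(\KK_0)\le\tfrac12\la\KK_0-\DD,\GG\ra-c\,\|\HH^\circ\|_2^2 .
\end{equation}

\textit{Step 5: Conclusion.} Substitute \eqref{step3} and \eqref{step4} in \eqref{step2}, and use \eqref{kkt} and the inequality $\la\KK,\bGamma\ra\ge\la\KK_0,\II+\RR\ra$. The result is
\begin{equation}
\label{step5}
\TC(\WW)\le L+\tfrac12\varepsilon p-\tfrac12\la\KK_0^\circ,\RR\ra-\Big(c\,\|\HH^\circ\|_2^2+\tfrac12\la\KK_0,\II-\GG\ra\Big).
\end{equation}
Since $(\II-\GG^{1/2})^2\le\II-\GG$ and $\KK_0^2\le2\KK_0$, we have
\[
\|\KK_0-\HH\|_2^2\le4\|(\II-\GG^{1/2})\KK_0\|_2^2\le8\la\KK_0,\II-\GG\ra .
\]
Thus $\|\KK_0^\circ\|_2^2\le2\|\HH^\circ\|_2^2+16\la\KK_0,\II-\GG\ra$, and the term in parentheses in \eqref{step5} is at least $c'\|\KK_0^\circ\|_2^2$. We may now let $\varepsilon\to0$.

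Let $x_1,\ldots,x_p$ be the diagonal entries of $\KK_0^\circ$ in an orthonormal basis of eigenvectors of $\bGamma$. Both $\KK_0$ and its block diagonal part lie between $\bzero$ and $2\II$, so $|x_i|\le2$. Therefore
\[
\TC(\WW)\le L+\sum_{i=1}^p\big(\tfrac12|x_i|\,|\lambda_i-1|-c'x_i^2\big)
\le L+C\sum_{i=1}^p\min\big\{(\lambda_i-1)^2,|\lambda_i-1|\big\}.
\]
Each of the two terms on the right is at most a constant multiple of \eqref{logdet}.
\end{proof}

\section{Maximal correlation}
\label{sec:max}

Let $\mathcal{H}$ be the Hilbert space of $m$-tuples $f=(f_1,\ldots,f_m)$, where $f_j=f_j(\WW_j)$ has mean zero, with norm given by $\|f\|^2=\sum_j\Var\, f_j$. Define
\[
\lambda_-^*=\inf_{\|f\|=1}\Var\sum_{j=1}^mf_j,\qquad
\lambda_+^*=\sup_{\|f\|=1}\Var\sum_{j=1}^mf_j,\qquad
\rho=\max\{1-\lambda_-^*,\lambda_+^*-1\}.
\]
If only linear functions $f_j$ are allowed, these quantities reduce to the extreme eigenvalues $\lambda_-$ and $\lambda_+$ of $\bGamma$, and to $r=\|\RR\|$. For $m=2$ we have $\lambda_\pm^*=1\pm\rho$ and $\lambda_\pm=1\pm r$, where $\rho$ is the maximal correlation and $r=r_1$. The next theorem therefore contains \eqref{main2}, the case $r_1>\frac12$ of the cubic bound being trivial.

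\begin{theorem}
\label{thm:max}
If $\WW$ is truncated normal then
\begin{equation}
\label{extreme}
c\,\lambda_-\le\lambda_-^*\le\lambda_-,\qquad\lambda_+\le\lambda_+^*\le C\lambda_+/\lambda_- .
\end{equation}
If, in addition, $r\le\frac12$ then $r\le\rho\le r+Cr^3$.
\end{theorem}

For untruncated normal variables, Guo and Zhang \cite{GZ} proved that $\lambda_\pm^*=\lambda_\pm$. Using the work of Ascolani, Lavenant, and Zanella \cite{ALZ}, Arnese and Lacker \cite[(2.3)]{AL} obtained $\lambda_+^*\le b/a$ under the conditions on the Hessian quoted in Section \ref{sec:upper}.

The main step in the proof of the cubic bound is to pass from smallness of $\RR$ to smallness of $\KK^\circ$. A perturbation argument is not enough, since \eqref{KGamma} shows only that $\KK$ is bounded. We condition away as much of $\KK^\circ$ as an observation of low precision permits, and we use the sign in \eqref{jeffreys} to show that nothing is left.

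\begin{lemma}
\label{lem:factor}
There is a universal $r_0>0$ such that, if $\WW$ is truncated normal and $r\le r_0$, then $\KK+\MM$ is block diagonal for some $\MM$ with $\bzero\le\MM\le4r\II$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:jeffreys}, we may assume that $r>0$. Among symmetric matrices $\bS$ with $\|\bS\|\le2r$, choose one that minimizes $\|\KK^\circ+\bS^\circ\|_2$, and put $\BB=-\KK^\circ-\bS^\circ$. Since $\BB=\BB^\circ$, the first-order condition for the minimum is
\[
\la\BB,\bS\ra=\max_{\|\bS'\|\le2r}\la\BB,\bS'\ra=2r\|\BB\|_1 .
\]
Let $\MM=\bS+2r\II$, so that $\bzero\le\MM\le4r\II$ and $(\KK+\MM)^\circ=-\BB$. Let $\ZZ$ be a Gaussian observation of $\WW$ with precision $\MM$. By \eqref{posterior} and \eqref{jeffreys}, $\la\BB,\Cov(\WW|\ZZ)\ra\ge0$. Taking expectations, we obtain $\la\BB,\bGamma\ra\ge\la\BB,\VV\ra$, where $\VV=\Cov(\E[\WW|\ZZ])$.

For $r\le1$, Lemma \ref{lem:weak} applied to linear functions gives $\|\VV-\bGamma\MM\bGamma\|\le Cr^2$, and hence $\|\VV-\MM\|\le C'r^2$. Consequently,
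\[
r\|\BB\|_1\ge\la\BB,\RR\ra=\la\BB,\bGamma\ra\ge\la\BB,\MM\ra-C'r^2\|\BB\|_1=(2r-C'r^2)\|\BB\|_1 .
\]
If $C'r<1$, this forces $\BB=\bzero$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
The inequalities that do not involve $c$ or $C$ follow by restriction to linear functions. For $f\in\mathcal H$, write $F=\sum_jf_j$.

Put $\Lambda=2/\lambda_-$ and $\MM=\Lambda\II-\KK$, which is positive definite by \eqref{KGamma}. Let $\ZZ$ be a Gaussian observation of $\WW$ with precision $\MM$. Given $\ZZ$ the sub-vectors are independent, so
\begin{equation}
\label{anova}
\Var\, F=\sum_{j=1}^m\E\,\Var(f_j|\ZZ)+\Var\,\E[F|\ZZ].
\end{equation}
By \eqref{posterior}, $\E[f_j|\ZZ]$ is a smooth function of the $j$th sub-vector of $\bzeta=\MM^{1/2}\ZZ$. Its gradient is $\Cov(\WW_j,f_j|\ZZ)$, whose squared length is at most $\Lambda^{-1}\Var(f_j|\ZZ)$ by (F3). The vector $\bzeta$ is log-concave, with covariance matrix $\MM\bGamma\MM+\MM\le(\Lambda^2\lambda_++\Lambda)\II$. Hence (F1) gives $\Var\,\E[F|\ZZ]\le\kappa(\Lambda\lambda_++1)\|f\|^2$, and the upper bound for $\lambda_+^*$ follows from \eqref{anova}.

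Now fix $j$, and let $\UU$ consist of $\ZZ$ and the sub-vectors other than $\WW_j$. The pair $(\WW_j,\UU)$ is truncated normal, and its precision parameter $\bOmega$ has first diagonal block $\bOmega_{11}=\Lambda\II$. For bounded $g$, the function $h(\xx)=\E[g(\UU)|\WW_j=\xx]$ is smooth, with gradient $-\bOmega_{12}\Cov(\UU,g|\WW_j=\xx)$. By the Cauchy--Schwarz inequality and (F3),
\[
|\nabla h(\xx)|^2\le\|\bOmega_{12}\bOmega_{22}^{-1}\bOmega_{21}\|\,\Var(g|\WW_j=\xx)\le\Lambda\,\Var(g|\WW_j=\xx).
\]
Since $\WW_j$ is isotropic, (F1) gives $\Var\, h\le\kappa\Lambda(\Var\, g-\Var\, h)$. Thus, on functions of mean zero, the operator $g\mapsto h$ has squared norm at most $\kappa\Lambda/(1+\kappa\Lambda)$, and so does its adjoint. It follows that
\[
\E\,\Var(f_j|\ZZ)\ge\E\,\Var(f_j|\UU)\ge(1+\kappa\Lambda)^{-1}\Var\, f_j .
\]
Since $\lambda_-\le1$, we conclude from \eqref{anova} that $\lambda_-^*\ge\lambda_-/(1+2\kappa)$. This proves \eqref{extreme}.

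For $r\le\frac12$, the bounds \eqref{extreme} give $\rho\le C$. It therefore suffices to prove the cubic bound when $r$ is less than a small universal constant. We now take $\MM$ from Lemma \ref{lem:factor}, and we let $\ZZ$ be the corresponding observation. The symmetric bilinear form $\beta(f,f')=\sum_{j\ne k}\Cov(f_j,f_k')$ on $\mathcal H$ has norm $\rho$. By conditional independence,
\begin{equation}
\label{beta}
\beta(f,f)=\Var\,\E[F|\ZZ]-\sum_{j=1}^m\Var\,\E[f_j|\ZZ].
\end{equation}
Lemma \ref{lem:weak} gives $\Var\,\E[h|\ZZ]\le Cr\,\Var\, h$ for all $h=h(\WW)$. As $\Var\, F\le C\|f\|^2$, we deduce that $\rho\le Cr$.

Let $\bxi(f)\in\Re^p$ have sub-vectors $\bxi_j(f)=\Cov(\WW_j,f_j)$, so that $|\bxi(f)|\le\|f\|$. Taking $f'$ to be linear in the bound $|\beta(f,f')|\le\rho\|f\|\,\|f'\|$ shows that
\[
|\Cov(\WW,F)-\bxi(f)|\le Cr\|f\| .
\]
This applies, in particular, to tuples with only one nonzero entry. Using Lemma \ref{lem:weak} for each term of \eqref{beta}, and recalling that $\|\MM\|\le4r$, we obtain
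\[
|\beta(f,f)-\bxi(f)^\tp\MM^\circ\bxi(f)|\le C_2r^2\|f\|^2
\]
with a universal $C_2$. By polarization, $|\beta(f,f')|\le C_2r^2\|f\|\,\|f'\|$ whenever $\bxi(f')=\bzero$.

Finally, let $\|f\|=1$. Decompose $f$ into the linear tuple with entries $\bxi_j(f)^\tp\WW_j$ and a remainder on which $\bxi$ vanishes. These are orthogonal, so their norms $x$ and $y$ satisfy $x^2+y^2=1$. If $C_2r\le\frac12$ then
\[
|\beta(f,f)|\le rx^2+C_2r^2(2xy+y^2)\le(r+2C_2^2r^3)x^2+ry^2\le r+2C_2^2r^3 .\qedhere
\]
\end{proof}

\begin{remark}
\label{rem:sharp}
Let $\WW_1$ be isotropic, with a density that is a normal density times a bounded log-concave function, and let $\WW_2=t^{1/2}\WW_1+\NN$. The pair is truncated normal, with $r^2=t/(1+t)$. This example shows two things.

First, the exponent $3$ cannot be increased. Let $W_1$ be a standardized half-normal variable, with third moment $\gamma\ne0$. The residual of $W_2^2$ after linear regression on $W_2$ has covariance $\gamma r^2$ with $W_1$, and its variance tends to $2$ as $t\to0$. Hence $\rho^2\ge r^2+(\frac12\gamma^2+o(1))r^4$, so that $\rho\ge r+(\frac14\gamma^2+o(1))r^3$.

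Second, Theorem \ref{thm:max} implies the KLS inequality. It gives $\rho^2\le\frac12$ for some universal $t>0$. The Poincar\'e inequality of \cite{BL} for the conditional distribution of $\WW_1$ then yields
\[
\Var\, h(\WW_1)\le2\,\E\,\Var(h(\WW_1)|\WW_2)\le(2/t)\,\E|\nabla h(\WW_1)|^2,
\]
and (F1) follows by approximation.
\end{remark}

\section{Testing independence when the truncation is unknown}
\label{sec:test}

Suppose that we observe $n$ independent copies of a truncated normal vector $\WW$, and that only the dimensions $p_1,\ldots,p_m$ are known. We wish to test the hypothesis $H_0$, that the sub-vectors are mutually independent, against $H_a(\varepsilon):\TC(\WW)\ge\varepsilon$. Let $d=\sum_{j<k}p_jp_k$.

The likelihood ratio test of \cite{LRS} uses the truncation point, and its justification is asymptotic with the dimension fixed. For testing a normal mean, ignorance of the truncation set can greatly increase the number of observations needed \cite{Canonne}. We show that, for testing independence in the model \eqref{model}, it costs at most a constant factor.

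\begin{theorem}
\label{thm:test}
There are universal constants $c_0,C_0>0$ such that the following statements hold whenever $n\ge C_0p$.
\begin{enumerate}
\item[(i)] There is a test of $H_0$ against $H_a(C_0\sqrt d/n)$ for which both error probabilities are at most $0.02$, for all $\Mu$, $\bSigma$, and $s_1,\ldots,s_m$.
\item[(ii)] For every test of $H_0$ against $H_a(c_0\sqrt d/n)$, the two maximal error probabilities add up to at least $0.7$, even if it is known that there is no truncation.
\end{enumerate}
\end{theorem}

The statistic below is a split-sample version of the quadratic statistics used for normal covariance matrices \cite{CaiMa}. What is new is that, by Theorem \ref{thm:upper}, it detects every form of dependence that the model can produce. Part (ii) is essentially due to Ramdas, Isenberg, Singh, and Wasserman \cite{Ramdas}, and we include the short proof for completeness.

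\begin{proof}
(i) Let $N=\lfloor n/6\rfloor$. Taking differences of disjoint pairs of observations and dividing by $\sqrt2$, we obtain $3N$ independent log-concave vectors with mean zero and covariance matrix $\Cov(\WW)$. Divide them into three batches of size $N$. Let $\widehat\GG$ be the block diagonal part of the matrix of sample second moments of the first batch. Multiply the remaining vectors by $\widehat\GG^{-1/2}$, and let $\bS_1$ and $\bS_2$ be the matrices of sample second moments of the two transformed batches. We reject $H_0$ if
\[
T=\la\bS_1^\circ,\bS_2^\circ\ra>160\,\kappa\sqrt d/N .
\]

By \cite[Theorem 4.1]{ALPT}, the matrix of sample second moments of $N\ge Cq$ independent copies of an isotropic log-concave vector in $\Re^q$ is within $\frac12$ of $\II$ in operator norm, with probability at least $1-e^{-c\sqrt q}$. Apply this to each standardized sub-vector, after appending independent normal coordinates to bring its dimension to $q=\max\{p,q_0\}$. For suitable universal $q_0$ and $C_0$, the union bound shows that, with probability at least $1-qe^{-c\sqrt q}\ge0.99$,
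\[
\tfrac12\Cov(\WW_j)\le\widehat\GG_{jj}\le2\,\Cov(\WW_j),\qquad j=1,\ldots,m .
\]
We condition on a first batch with this property.

Let $\widehat\bGamma$ be the covariance matrix of a transformed vector $\YY$, and let $x=\|\widehat\bGamma^\circ\|_2$. Then $\frac12\|\RR\|_2\le x\le2\|\RR\|_2$ and $\|\widehat\bGamma\|\le2+x$. By (F1), $\Var(\YY^\tp\HH\YY)\le4\kappa(2+x)^2\|\HH\|_2^2$ for every symmetric $\HH$. Hence $\bS_1^\circ$ and $\bS_2^\circ$ are independent random elements of a $d$-dimensional Euclidean space, with mean $\widehat\bGamma^\circ$ and with covariance operators of norm at most $v=4\kappa(2+x)^2/N$. Therefore
\[
\E\,T=x^2,\qquad\Var\, T\le2vx^2+dv^2 .
\]
Under $H_0$ we have $x=0$, and by Chebyshev's inequality the conditional probability of rejection is at most $0.01$.

If $\|\RR\|_2\le\frac12$ then Theorem \ref{thm:upper} and \eqref{logdet} give $\TC(\WW)\le C\|\RR\|_2^2$. In all cases, therefore, $x^2\ge c\min\{1,\TC(\WW)\}$. Since $C_0\sqrt d/n\le C_0p/n\le1$, under the alternative we have $x^2\ge cC_0\sqrt d/n$. Consequently,
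\[
\frac{v\sqrt d}{x^2}\le\frac{8\kappa\sqrt d}{N}\Big(\frac4{x^2}+1\Big)\le\frac C{C_0}.
\]
If $C_0$ is large then the threshold is at most $x^2/2$ and $\Var\, T\le x^4/400$. The conditional probability of acceptance is then at most $0.01$.

(ii) By averaging over subsets, we may choose $J$ so that the total dimensions $q_1$ and $q_2$ of the blocks in $J$ and $J^c$ satisfy $q_1q_2\ge d/2$. Let $\uu$ and $\vv$ be supported on these two sets of blocks, with independent symmetric entries $\pm q_1^{-1/2}$ and $\pm q_2^{-1/2}$, respectively. Put $\bDelta=a(\uu\vv^\tp+\vv\uu^\tp)$, where $a^2=(q_1q_2)^{1/2}/(8n)\le\frac12$. The distribution $N_p(\bzero,\II+\bDelta)$ has mutual information $-\frac12\log(1-a^2)\ge\sqrt d/(23n)$.

Consider the likelihood ratio of the resulting mixture for the whole sample, relative to a sample from $N_p(\bzero,\II)$. With primes denoting independent copies, its second moment is
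\[
\E\det(\II-\bDelta\bDelta')^{-n/2}=\E\big[1-a^2(\uu^\tp\uu')(\vv^\tp\vv')\big]^{-n}\le\E\exp\big[\tfrac18(\xi_1^2+\xi_2^2)\big]\le\tfrac43 ,
\]
where $\xi_1=q_1^{1/2}\uu^\tp\uu'$ and $\xi_2=q_2^{1/2}\vv^\tp\vv'$ are independent normalized sums of random signs. The total variation distance between the two distributions of the sample is thus at most $\frac12(\frac13)^{1/2}<0.3$, which proves (ii) with $c_0=1/23$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

When each sub-vector of a normal vector is truncated to a convex set, the correlation matrix of the resulting distribution determines the mutual information of the sub-vectors to within a universal factor. For two sub-vectors it also determines the maximal correlation, and its distance from one, to within such a factor. Second moments are therefore enough for rate-optimal testing of independence, and the truncation need not be known or estimated.

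Two questions remain open here. The first is to find the best constants in \eqref{main1}; ours depend on those in (F1) and (F2), and we have made no attempt to optimize them. The second concerns elliptical parents. The examples of uncorrelated truncated elliptical variables in \cite[Section 2]{LRS} show that the upper bound in \eqref{main1} does not extend to them as it stands. It would be of interest to know whether it can be restored by adding a term that measures the departure of the generator from normality on the truncation set.

\end{document}
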